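# Differentiable Diffeomorphism-Equivariant Layers: A Classification Without Linearity or Locality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Equivariance under all smooth deformations is a severe constraint on a network layer. Qi, Zhang, Fang, Cao, and Fan showed that a continuous, linear, local operator on scalar-like channels with this symmetry is a shared 1×1 convolution. This paper classifies the equivariant operators on the same input space when linearity and locality are both dropped and only differentiability is assumed. On a domain of dimension $d\ge2$, every equivariant $C^2$ operator is a pointwise map modulated by one global statistic, the current that the input traces in channel space. We also determine two thresholds below which this statistic disappears. An equivariant $C^1$ operator is pointwise if it has at most $d$ input channels. It is pointwise for any number of channels if it extends continuously in a Hölder norm of exponent below $d/(d+1)$. Neither threshold can be raised, and differentiability cannot be replaced by local Lipschitz continuity. As a consequence, pointwise networks supplied with finitely many Jacobian moments approximate every equivariant $C^2$ operator.

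**Index Terms**—Equivariance, diffeomorphism, nonlinear operator, current, moment invariant.

## 1 Introduction

A layer that commutes with every smooth change of coordinates cannot use distances, angles, or areas in the image plane. It may still use the values of its input and the way these values fit together. We ask how much of this information a differentiable layer can extract.

### 1.1 Equivariance as a Structural Constraint

Qi et al. [1, Theorem 1] consider operators on compactly supported smooth feature maps over a connected planar domain. They prove that a continuous, linear, local operator commuting with all compactly supported diffeomorphisms has the form $(\mathcal TF)(x)=\mathbf WF(x)$. They use this to motivate the separation of channel mixing from spatial mixing in MetaFormer architectures [2].

A trained network, however, is neither linear nor local. Without these hypotheses, many equivariant operators appear, such as those built from maxima or from connected components of level sets. We show that differentiability reduces this large class to one with an explicit description.

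### 1.2 State of the Art and Motivation

Earlier classifications follow three routes.

*Local operators.* The theory of natural operators [3] allows nonlinearity, but assumes that the output at a point depends only on the germ of the input there.

*Multilinear operators.* Čap and Slovák [4, Theorem 1.9] remove locality. On a connected oriented manifold of dimension at least two, they show that separately continuous multilinear operators commuting with Lie derivatives are built from local natural operators and integrals of such operators. This already covers the linear theorem of [1] without locality, and it covers polynomial operators. It does not cover general differentiable operators, which are not determined by their Taylor coefficients at zero.

*Operators on $L^p$.* Sergeant-Perthuis, Maier, Bruna, and Oyallon [5, Theorem 1] show that an equivariant Lipschitz operator on scalar $L^p$ fields, $1\le p<\infty$, is pointwise. Their hypothesis excludes operators that are continuous only in the uniform norm or in norms involving derivatives.

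**Motivation.** Two questions remain on the test-function space of [1]. 1) What are the equivariant operators when neither locality nor multilinearity is assumed? 2) When are they still pointwise?

### 1.3 Main Ideas and Contributions

The argument has four steps.

1) The derivative of an invariant $C^1$ functional cannot be concentrated on a hypersurface. This forces invariance under a class of deformations much larger than the diffeomorphism group.

2) These deformations turn any input into a finite collection of spheres, each bounding a parametrized cube in channel space.

3) After mollification, the first variation with respect to such a cube is integration of a differential form. This gives dependence on the current alone.

4) The spheres can also be subdivided indefinitely, with convergence in low Hölder norms. For operators continuous in those norms, this removes the current as well.

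Our contributions are threefold.

- **Operator classification.** We classify all equivariant $C^2$ operators on scalar-like channels in dimension $d\ge2$.
- **Sharp thresholds.** We prove the pointwise conclusion for $C^1$ operators with at most $d$ channels, or with Hölder continuity below exponent $d/(d+1)$, and give examples showing that neither threshold can be raised.
- **Universal form.** We show that one explicit family of global moments, followed by pointwise mixing, approximates the whole $C^2$ class.

## 2 Related Work

Three lines of work supply ideas used below.

### 2.1 Equivariant Operators

Contracting a ball to a point by diffeomorphisms is a standard device in [3], [5], and localized dilations play a similar role in [1]. Chaput, Dos Santos Ferreira, and Féray [6] study functionals of one-variable functions that commute with reparametrizations, including multilinear and algebraic solutions. The results of [4], [5] also treat manifolds and non-scalar fields, and [5] needs no differentiability. We do not extend them in those directions.

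### 2.2 Thin Homotopy and Currents

Homotopies that sweep out no volume are called thin and come from the study of holonomy [7]. Schreiber and Waldorf [8] recover differential forms from smooth functors that are thin-invariant and respect gluing. Ludewig and Stoffel [9] show that smooth functors on paths are unaffected by inserting intervals on which the path is constant. Our functionals are assumed to satisfy neither thin invariance nor a gluing law.

Bischoff and Lee [10] prove that a closed piecewise linear surface with zero current is thinly null-homotopic, by killing a fundamental group and applying the Hurewicz theorem. Lemma B.1 uses the same idea. They point out that their proof does not extend to general smooth surfaces. We make no such claim about smooth homotopies, and handle general inputs through a first-variation argument. Currents have also been used as shape descriptors [11].

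### 2.3 Hölder Fields

The exponent $d/(d+1)$ is Züst's threshold for integrating $f_0\,df_1\wedge\dots\wedge df_d$ [12]. We show that it is also the threshold for all differentiable equivariant operators. Our nested construction is in the spirit of Kaufman [13] and Wenger and Young [14].

## 3 Foundations

This section introduces the objects in the classification and the basic invariance property behind it.

### 3.1 Notations

- $\Omega\subset\mathbb R^d$: a connected open set. The number of input channels is $N$.
- $D_n(U)=C_c^\infty(U,\mathbb R^n)$, for open $U\subset\mathbb R^d$. Its elements are extended by zero.
- $D_n(K)$: the fields supported in a compact set $K$, with the $C^\infty$ topology.
- $\mathfrak G(U)$: the diffeomorphisms joined to the identity by a smooth isotopy with compact support in $U$. This group is transitive on $U$ when $U$ is connected.
- $C^\alpha$: the Hölder norm for $0<\alpha\le1$, and the uniform norm for $\alpha=0$.

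### 3.2 Differentiable Invariants

Let $F_0:U\to\mathbb R^n$ be smooth, and let $\Theta$ be a real functional on $F_0+D_n(U)$. We call $\Theta$ *invariant* if $\Theta(F\circ g)=\Theta(F)$ for all $g\in\mathfrak G(U)$.

We call $\Theta$ *of class $C^k$* if, for $0\le j\le k$, the iterated directional derivatives $D^j\Theta(F)[h_1,\dots,h_j]$ exist and are jointly continuous on $(F_0+D_n(K))\times D_n(K)^j$ for every compact $K\subset U$. This is the usual calculus on Fréchet spaces. The derivatives are symmetric and multilinear, and the chain rule holds [15, Part I, §3].

### 3.3 Currents and Jacobian Moments

The *current* of $F\in D_N(\Omega)$ is the linear functional
$$[F](\xi)=\int_\Omega F^*\xi$$
on smooth $d$-forms $\xi$ on $\mathbb R^N$. By change of variables, each $F\mapsto[F](\xi)$ is a smooth invariant functional. By polynomial approximation, $[F]$ is determined by the *Jacobian moments*
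$$\int_\Omega F_1^{\mu_1}\cdots F_N^{\mu_N}\,dF_{i_1}\wedge\dots\wedge dF_{i_d},\qquad \mu\in\mathbb N^N,\quad i_1<\dots<i_d. \tag{1}$$

### 3.4 Thin Paths

Consider a smooth map $(t,x)\mapsto F_t(x)$ on $[0,1]\times U$, with all $F_t$ supported in one compact subset of $U$. We call it a *thin path* if near each $(t,x)$ it equals $\Pi\circ\varphi$, where $\varphi$ is smooth with values in $\mathbb R^d$ and $\Pi:\mathbb R^d\to\mathbb R^N$ is smooth. We write $F\approx F'$ if finitely many thin paths connect $F$ to $F'$.

Invariant $C^1$ functionals have two basic properties (see Appendix A for proofs).

- **Few channels:** on $F_0+D_n(U)$ with $n\le d$, they are constant.
- **Thin invariance:** on $D_N(U)$ with any $N$, they are constant along thin paths.

## 4 The Classification

We first state the theorem and then show that its thresholds are sharp.

### 4.1 The Equivariance Constraint: Why Only the Current Survives

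**Assumption 1 (Equivariant operator).** *The map $\mathcal T$ assigns to each $F\in D_N(\Omega)$ a function $\mathcal TF:\Omega\to\mathbb R^{N'}$, and*
$$\mathcal T(F\circ g)=(\mathcal TF)\circ g\qquad\text{for all }g\in\mathfrak G(\Omega).$$

No regularity of $\mathcal TF$ in $x$ is assumed. We call $\mathcal T$:

- *of class $C^k$* if every component of $F\mapsto(\mathcal TF)(x)$ is $C^k$, for each $x$;
- *$\alpha$-stable* if $F\mapsto(\mathcal TF)(x)$ extends continuously to the $C^\alpha$-closure of $D_N(K)$, for each $x$ and compact $K\subset\Omega$;
- *pointwise* if $(\mathcal TF)(x)=W(F(x))$ for a single map $W:\mathbb R^N\to\mathbb R^{N'}$.

**Theorem 1 (Classification of differentiable equivariant operators).** *Let $\mathcal T$ satisfy Assumption 1.*

*(i) If $d\ge2$ and $\mathcal T$ is $C^2$, there is a function $\Psi$ such that*
$$(\mathcal TF)(x)=\Psi\big(F(x),[F]\big)\qquad\text{for all }F\text{ and }x. \tag{2}$$
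*Conversely, every operator of the form (2) is equivariant.*

*(ii) If $\mathcal T$ is $C^1$ and $N\le d$, then $\mathcal T$ is pointwise.*

*(iii) If $d\ge2$ and $\mathcal T$ is $C^1$ and $\alpha$-stable for some $0\le\alpha<d/(d+1)$, then $\mathcal T$ is pointwise, for every $N$.*

*Proof sketch.* Fixing a point and the input value there reduces each statement to one about invariant functionals. Part (ii) then follows from Sec. 3.4. For (i), two inputs with equal currents are represented by lists of cubes. The difference of the lists has zero current and is scaled to zero. The derivative along this scaling is a limit of integrals of forms against the zero current, so it vanishes. For (iii), repeated subdivision gives two sequences with the same $C^\alpha$ limit, one equivalent to the given input and the other to zero. The full proof is in Appendix B. □

Three comments explain the statement.

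- **Relation to the linear theorem.** A continuous linear operator is $C^1$ and is the sum of its restrictions to single input channels. Part (ii) applied to each restriction gives $(\mathcal TF)(x)=\mathbf WF(x)$. Thus Theorem 1 contains [1, Theorem 1].
- **Scope.** The hypotheses concern only the input-output map. They apply to a whole network even when its individual layers are not equivariant.
- **Meaning for images.** In the plane, an equivariant $C^1$ operator on one or two channels is pointwise. Spatial interaction first becomes possible with three channels, and it is incompatible with $\alpha$-stability for $\alpha<2/3$.

### 4.2 The Thresholds: Why the Hypotheses Are Needed

**Proposition 1 (Sharpness).** *Each of the following operators satisfies Assumption 1.*

*(a) For $N\ge d+1$, let $\mathcal TF=J(F)F$, where $J(F)=\int F_{d+1}\,dF_1\wedge\dots\wedge dF_d$. This operator is smooth and $\alpha$-stable for every $\alpha>d/(d+1)$, but is not pointwise.*

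*(b) For any $N$, the operator $\mathcal TF=\|F\|_\infty F$ is locally Lipschitz in the uniform norm, but is not pointwise.*

*(c) For $d=1$ and $N=2$, the operator $(\mathcal TF)(x)=\int_{-\infty}^xF_1\,dF_2$ is smooth, but is not of the form (2).*

*Proof.* Equivariance follows by change of variables.

(a) Take $F_i(x)=x_i$ on a ball for $i\le d$, and let $F_{d+1}$ be a nonnegative, nonzero bump in a smaller ball. Then $J(F)>0$. Changing the sign of $F_{d+1}$ changes the output at points outside the smaller ball where $F\ne0$, although the input there is unchanged.

For stability it suffices to bound $\int f_0\,df_1\wedge\dots\wedge df_d$ by $C_K\prod_i\|f_i\|_{C^\alpha}$ on $D_1(K)^{d+1}$. This bound is known [12], and we recall a short argument. Let $\tilde f_i(r,\cdot)$ be the mollification of $f_i$ at scale $r$, so that $|\nabla_{r,x}\tilde f_i|\le Cr^{\alpha-1}\|f_i\|_{C^\alpha}$. By Stokes' theorem, the integrals at $r=0$ and $r=1$ differ by the integral of $d\tilde f_0\wedge\dots\wedge d\tilde f_d$ over $(0,1)\times\mathbb R^d$. The term at $r=1$ satisfies the bound directly. So does the difference, because $(d+1)(1-\alpha)<1$.

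(b) Add a tall bump away from a point where $F\neq0$.

(c) Let $F$ traverse a loop based at $0$ with nonzero signed area, rest at $0$ near $x$, and then traverse the loop backwards. Then $F(x)=0$ and $[F]=0$, as for the zero input, but $(\mathcal TF)(x)\ne0$. □

## 5 A Universal Equivariant Layer

By (2), an equivariant $C^2$ network gives equal outputs at any two locations of an image that carry the same input vector. This extends the spatial blindness observed in [1] to nonlinear, nonlocal networks. The spatial interaction that remains can be supplied by one global pooling step.

**Corollary 1 (Universality of Jacobian moments).** *Let $\mathcal T$ be as in Theorem 1(i). Let $\mathcal K\subset D_N(K)$ be compact and $\varepsilon>0$. There are Jacobian moments $J_1,\dots,J_n$ and a polynomial map $p$ such that*
$$\big|(\mathcal TF)(x)-p\big(F(x),J_1(F),\dots,J_n(F)\big)\big|<\varepsilon\qquad(F\in\mathcal K,\ x\in\Omega).$$

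*Proof.* Fix $x_0$ and a cutoff $\theta$ with $\theta(x_0)=1$. For $x$ near $x_0$, the map $g_x(z)=z+\theta(z)(x-x_0)$ lies in $\mathfrak G(\Omega)$. Hence $(\mathcal TF)(x)=\mathcal T(F\circ g_x)(x_0)$ is jointly continuous in $(F,x)$.

Choose $x_*\in\Omega\setminus K$. On the compact space $\mathcal K\times(K\cup\{x_*\})$, Theorem 1(i) says that this function is constant on the common level sets of $F(x)$ and the moments (1). The Stone–Weierstrass theorem, applied to the quotient by these level sets, gives $p$. At any other $x\notin K$, both terms have the same values as at $x_*$. □

## 6 Conclusion

Differentiability can replace both linearity and locality in the classification of diffeomorphism-equivariant layers. In dimension at least two, the only global information available to a $C^2$ layer is the current of its input. Even this is lost with at most $d$ channels, or with stability below Hölder exponent $d/(d+1)$. We leave open whether Theorem 1(i) holds for $C^1$ operators and whether Theorem 1(iii) holds at $\alpha=d/(d+1)$.

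## Appendix A: Proofs for the Foundational Properties

This appendix proves the claims of Sec. 3.4 and reduces operators to invariant functionals.

### A.1 Auxiliary Setup

Let $\Theta$ be an invariant $C^1$ functional on $F_0+D_n(U)$. Its derivative $\lambda_F=D\Theta(F)$ is a vector-valued distribution on $U$. Differentiating the invariance relation in $F$, and along the flow of a compactly supported vector field $X$, gives
$$\lambda_{F\circ g}(h\circ g)=\lambda_F(h),\qquad \lambda_F(dF\cdot X)=0. \tag{A.1}$$
In particular, $\operatorname{supp}\lambda_{F\circ g}=g^{-1}(\operatorname{supp}\lambda_F)$.

### A.2 Few Channels and Thin Invariance

**Lemma A.1 (No concentration on a hypersurface).** *Let $V\subset U$ be open. If $V\cap\operatorname{supp}\lambda_F$ lies in an embedded submanifold of positive codimension, then $\lambda_F=0$ on $V$.*

*Proof.* The claim is local. We may work in a chart $Q=Q'\times(-1,1)$, with coordinates $(x',x_d)$, in which the support lies in $\{x_d=0\}$. Let $h\in D_n(Q)$. Choose a cutoff $\theta:Q'\to[0,1]$ equal to $1$ near the projection of $\operatorname{supp}h$.

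Choose smooth self-maps $\sigma_0,\sigma_+,\sigma_-$ of $(-1,1)$, equal to the identity near the endpoints, such that
$$\sigma_0'\ge0,\qquad \sigma_0=0\text{ on }[-\tfrac12,\tfrac12],\qquad \sigma_\pm'>0,\qquad\sigma_\pm(\pm\tfrac12)=0.$$
Define
$$g_t^\pm(x)=\Big(x',\ (1-\theta(x'))x_d+\theta(x')\big(t\sigma_\pm+(1-t)\sigma_0\big)(x_d)\Big),$$
extended by the identity outside $Q$. For $0<t\le1$, the last coordinate has positive $x_d$-derivative, so the straight isotopy shows that $g_t^\pm\in\mathfrak G(U)$. As $t\to0$, both families converge smoothly to the same map $c$.

Where $\theta=1$, the preimage of $\{x_d=0\}$ under $g_t^\pm$ is $\{x_d=\pm\frac12\}$. Take a smooth function $\chi(x_d)$ equal to $1$ near $\frac12$ and to $0$ near $-\frac12$. By (A.1),
$$\lambda_{F\circ g_t^+}\big(\chi\cdot(h\circ g_t^+)\big)=\lambda_F(h),\qquad \lambda_{F\circ g_t^-}\big(\chi\cdot(h\circ g_t^-)\big)=0.$$
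Since $\Theta$ is $C^1$, both left sides tend to $\lambda_{F\circ c}(\chi\cdot(h\circ c))$. Hence $\lambda_F(h)=0$. □

**Lemma A.2 (Few channels).** *If $n\le d$, then $\Theta$ is constant.*

*Proof.* Fix $F$ and $h$. Choose $\beta\in D_1(U)$ equal to $1$ on an open set $V\supset\operatorname{supp}h$. For an $n\times d$ matrix $A$, put $F_A(x)=F(x)+\beta(x)Ax$.

On $V$ we have $dF_A=dF+A$. By parametric transversality, for almost every $A$ this map is transverse to every manifold of matrices of fixed rank. For such $A$ and $r<n$, the points of $V$ where $dF_A$ has rank $r$ form a submanifold of codimension $(n-r)(d-r)>0$.

Let $V_r\subset V$ be the open set where the rank is at least $r$. Every $k\in D_n(V_n)$ equals $dF_A\cdot X$ with $X=dF_A^{\mathsf T}(dF_A\,dF_A^{\mathsf T})^{-1}k$. So $\lambda_{F_A}$ vanishes on $V_n$ by (A.1). Lemma A.1 then shows successively that it vanishes on $V_{n-1},\dots,V_0=V$.

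Letting $A\to0$ gives $\lambda_F(h)=0$. Thus $\Theta$ is constant along every segment. □

**Lemma A.3 (Thin invariance).** *Let $\Theta$ be an invariant $C^1$ functional on $D_N(U)$. If $F\approx F'$, then $\Theta(F)=\Theta(F')$. In particular, $[F]=[F']$.*

*Proof.* Let $F_t$ be a thin path and fix $t_0$. Suppose $F_t=\Pi\circ\varphi_t$ on an open set $V$ for $t$ near $t_0$. For $w\in\varphi_{t_0}+D_d(V)$, let $F^w$ equal $\Pi\circ w$ on $V$ and $F_{t_0}$ elsewhere.

The functional $w\mapsto\Theta(F^w)$ is invariant and $C^1$, so it is constant by Lemma A.2. Differentiating in the direction $\chi\dot\varphi_{t_0}$, with $\chi\in D_1(V)$, gives $\lambda_{F_{t_0}}(\chi\dot F_{t_0})=0$. A partition of unity gives $\lambda_{F_{t_0}}(\dot F_{t_0})=0$. □

### A.3 Reduction From Operators to Functionals

Let $\mathcal T$ be $C^k$, $k\geq1$, and satisfy Assumption 1. Fix $x_0\in\Omega$, and let $\Phi(F)$ be a component of $(\mathcal TF)(x_0)$. Then $\Phi$ is invariant under the elements of $\mathfrak G(\Omega)$ that fix $x_0$.

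Choose balls $B\Subset B'\Subset\Omega$ centered at $x_0$. Let $\theta$ be a radially nonincreasing cutoff, supported in $\Omega$ and equal to $1$ on $B'$. The maps $c_t(x)=x-t\theta(x)(x-x_0)$ fix $x_0$ and belong to $\mathfrak G(\Omega)$ for $0\le t<1$. Writing $c=c_1$ and letting $t\to1$, we obtain
$$\Phi(F\circ c)=\Phi(F),\qquad [F\circ c]=[F],\qquad F\circ c=F(x_0)\text{ on }B'. \tag{A.2}$$

Now let $d\ge2$, so that $U=\Omega\setminus\overline B$ is connected. Fix $\beta\in D_1(B)$ equal to $1$ near $x_0$. For $v\in\mathbb R^N$, the formula $\Theta_v(G)=\Phi(\beta v+G)$ defines an invariant $C^k$ functional on $D_N(U)$.

**Lemma A.4 (Removing the base point).** *If $F(x_0)=v$, there is $\hat F\in D_N(U)$ with $[\hat F]=[F]$ and $\Phi(F)=\Theta_v(\hat F)$.*

*Proof.* Take $\zeta\in D_1(B')$ equal to $1$ near $\overline B$, and put $\hat F=F\circ c-\zeta v$. The maps $\hat F$ and $F\circ c$ agree outside $B'$. Inside $B'$, both have rank at most $1<d$. Their currents are therefore equal.

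The functional $f\mapsto\Phi(F\circ c+fv)$ on $D_1(B'\setminus\{x_0\})$ is invariant, hence constant by Lemma A.2. Compare $f=0$ with $f=\beta-\zeta$ and use (A.2). □

## Appendix B: Proof of the Main Theorem

We first express an invariant functional as a function of lists of cubes. We then compute its first variation and deduce the theorem.

### B.1 Auxiliary Setup

In Secs. B.1–B.4, $d\ge2$, the open set $U\subset\mathbb R^d$ is connected, and $\Theta$ is an invariant $C^1$ functional on $D_N(U)$. We regard $I=[0,1]^{d+1}$ and $\partial I$ as oriented currents, and write $P_*$ for pushforward.

A smooth map into $\mathbb R^m$ is *cubical* if near each point at most $d$ of its coordinates are nonconstant. Composing a cubical homotopy of compact support with a smooth $P$ satisfying $P(0)=0$ gives a thin path.

A *grid* in $\mathbb R^m$ assigns to each coordinate a set of grid values that contains $0$, is unbounded in both directions, and has gaps at least $4\delta$ for some $\delta>0$. Its *rounding map* $\sigma$ acts on each coordinate by a smooth nondecreasing function that equals $a$ on $[a-\delta,a+\delta]$ for every grid value $a$. It maps each closed cell into itself.

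A *box map* is an affine map whose matrix has at most one nonzero entry in each row and column. Postcomposition with a box map preserves cubical maps. A *staircase* is a smooth path on $[0,1]$, constant near its endpoints, that locally moves at most one coordinate. Any two points are joined by a staircase.

We use the following form of the Hopf–Whitney theorem, combined with the Hurewicz theorem [16, Ch. V, §6].

> Let $M$ be a compact connected oriented $d$-manifold with boundary, $d\ge2$, and let $X$ be a $(d-1)$-connected CW complex. Two maps $(M,\partial M)\to(X,*)$ are homotopic relative to $\partial M$ if they send the fundamental class to the same element of $H_d(X;\mathbb Z)$.

### B.2 Reduction to Lists of Cubes

**Lemma B.1 (Cubical maps).** *Let $m>d$.*

*(a) The current of a cubical $\psi\in D_m(U)$ is a finite integer cellular $d$-cycle of some grid.*

*(b) If $\psi_0,\psi_1\in D_m(U)$ are cubical and $[\psi_0]=[\psi_1]$, then $P\circ\psi_0\approx P\circ\psi_1$ for every smooth $P:\mathbb R^m\to\mathbb R^N$ with $P(0)=0$.*

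*(c) For every ball $B\subset\mathbb R^d$, there is a cubical $\gamma\in D_{d+1}(B)$ with $[\gamma]=\partial I$.*

*Proof.* Cover the supports of the maps in question by finitely many open sets on which at least $m-d$ coordinates are constant. Choose a grid containing all these constants. The maps then take values in its $d$-skeleton $X$, which is $(d-1)$-connected because $\mathbb R^m$ is contractible. Choose a compact connected $d$-manifold $M\subset U$ containing the supports in its interior.

The group $H_d(X;\mathbb Z)$ consists of the cellular $d$-cycles. The coefficient of $\psi_*[M,\partial M]$ on a $d$-cell is the degree of $\psi$ over that cell. By the degree formula, this cycle equals $[\psi]$ as a current. The preimage of the lower skeleton contributes nothing, since $\psi$ has rank less than $d$ almost everywhere on it. This proves (a).

For (b), the Hopf–Whitney theorem gives a continuous homotopy from $\psi_0$ to $\psi_1$ in $X$ that vanishes outside $M$. Approximate it, with error less than $\delta$, by a smooth homotopy $\tilde\psi_t$ of compact support with the same endpoints. Then $(t,x)\mapsto\sigma(\tilde\psi_t(x))$ is cubical. The homotopies $(1-t)\psi_i+t\,\sigma\circ\psi_i$ are also cubical. Compose these three homotopies with $P$.

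For (c), take a continuous degree-one map $(\overline B,\partial B)\to(\partial I,0)$ that vanishes near $\partial B$. Smooth it and apply the rounding map of the integer grid. For a sufficiently close smoothing, the result takes values in $\partial I$, is cubical, and has degree one. □

For the next lemma, fix disjoint balls $B_1,\dots,B_n\subset U$, cubical maps $\gamma_j\in D_{d+1}(B_j)$, and cutoffs $\beta_j\in D_1(B_j)$ with values in $[0,1]$ that equal $1$ near $\operatorname{supp}\gamma_j$.

**Lemma B.2 (Attached spheres).** *Let $P:\mathbb R^m\to\mathbb R^N$ be smooth with $P(0)=0$, and let $A_j:\mathbb R^{d+1}\to\mathbb R^m$ be box maps. There is a cubical $\psi\in D_m(U)$ with*
$$\sum_j\beta_j\cdot(P\circ A_j\circ\gamma_j)\approx P\circ\psi,\qquad[\psi]=\sum_jA_{j*}[\gamma_j].$$

*Proof.* Let $p_j$ be a staircase from $0$ to $A_j(0)$. Set
$$\psi=p_j\circ\beta_j+A_j\circ\gamma_j-A_j(0)\quad\text{on }B_j,$$
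and $\psi=0$ elsewhere. Near $\operatorname{supp}\gamma_j$, this is $A_j\circ\gamma_j$. On the rest of $B_j$, it is $p_j\circ\beta_j$, which has rank at most one. So $\psi$ is cubical and has the stated current.

The straight path between the two fields is stationary near $\operatorname{supp}\gamma_j$. On the rest of $B_j$, it is a function of $(t,\beta_j(x))$. Since $d\ge2$, it is thin. □

A *cube* is an element $H\in C^\infty(\mathbb R^{d+1},\mathbb R^N)$. Choose all $[\gamma_j]=\partial I$, and define
$$E(H_1,\dots,H_n)=\Theta\Big(\sum_j\beta_j\cdot(H_j\circ\gamma_j)\Big). \tag{B.1}$$
The argument of $\Theta$ is a continuous linear function of the cubes, so $E$ is as differentiable as $\Theta$.

Any finite family of smooth maps from Euclidean spaces to $\mathbb R^N$ can be realized as restrictions of one smooth $P$, with $P(0)=0$, to disjoint axis-parallel affine subspaces of some $\mathbb R^m$. Lemmas A.3, B.1, and B.2 therefore give the following rules.

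- **(R1)** The value of $E$ is independent of the order of the cubes and of the choices of $B_j,\gamma_j,\beta_j$.
- **(R2)** For a fixed list of cubes $\mathbf L$ and any fixed smooth $P$, the value $E(\mathbf L,P\circ A_1,\dots,P\circ A_n)$ depends on the list of box maps only through $\sum_jA_{j*}\partial I$. Here $n$ may vary and may be zero.
- **(R3)** If one uses cubical maps with $[\gamma_j]=0$ on the right side of (B.1), the value is $\Theta(0)$.

**Lemma B.3 (Every field is represented by cubes).** *For each $F\in D_N(U)$, there is a list $\mathbf H=(H_j)$ with $\Theta(F)=E(\mathbf H)$ and $[F]=\sum_jH_{j*}\partial I$.*

*Proof.* Take a grid in $\mathbb R^d$ so fine that the union $Y$ of the closed $d$-cells meeting $\operatorname{supp}F$ lies in $U$. The path $F\circ((1-t)\mathrm{id}+t\sigma)$ is supported in $Y$ and is thin. Hence $F\approx F\circ\sigma$.

The *core* of a $d$-cell consists of its points whose coordinates are all at distance at least $\delta$ from the grid values. Outside the cores, some coordinate of $\sigma$ is locally constant. Choose $\chi\in D_1(U)$ equal to $1$ near $Y$ and supported within distance $\delta/2$ of $Y$. Then $\chi$ is locally constant near every core.

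Choose $\theta\in D_1(U)$ equal to $1$ near $\operatorname{supp}\chi$, and set
$$\psi=(\chi,\theta\sigma)\in D_{d+1}(U),\qquad P(r,y)=rF(y).$$
Near every point, either $\chi$ or a coordinate of $\theta\sigma$ is constant. Thus $\psi$ is cubical. Also $P\circ\psi=F\circ\sigma$.

By Lemma B.1(a) and $H_d(\mathbb R^{d+1})=0$, we can write $[\psi]=\sum_jA_{j*}\partial I$ for finitely many box maps, using reflections for negative signs. Put $H_j=P\circ A_j$ and apply Lemmas B.1(b), B.2, and A.3. □

### B.3 The First Variation

In Secs. B.3 and B.4, assume that $\Theta$ is $C^2$. Fix a list $\mathbf L$ and write $e(H)=E(\mathbf L,H)$. The variables of a cube are $s_0,\dots,s_d$.

Call a cube *degenerate* if it is independent of one variable. It then equals $H\circ A$ for a box map with $A_*\partial I=0$, so (R2) allows us to delete it from any list. Consequently, for smooth families $H_j^\varepsilon$ with every $H_j^0$ degenerate, the chain rule gives
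$$\frac{d}{d\varepsilon}\Big|_0E(\mathbf L,H_1^\varepsilon,\dots,H_n^\varepsilon)=\sum_jDe(H_j^0)[\dot H_j^0]. \tag{B.2}$$

For $1\le k\le d$, let $\pi_k$ exchange $s_0$ and $s_k$. It reverses orientation, so (R2) gives
$$E(\mathbf L,H,H\circ\pi_k)=E(\mathbf L). \tag{B.3}$$
By (B.2), for degenerate $H$ and any cube $V$,
$$De(H)[V]+De(H\circ\pi_k)[V\circ\pi_k]=0. \tag{B.4}$$

Let $u,h\in C^\infty(\mathbb R^d,\mathbb R^N)$ be functions of $s_1,\dots,s_d$. Once an index $k$ is fixed, $u_{t,\tau}$ denotes $u$ with $s_k$ replaced by $t+\tau s_k$. We write $u^t=u_{t,0}$.

**Definition B.1 (Sliced functional).** *A continuous functional $\ell(u,h)$, linear in $h$, is* sliced *if for each $1\le k\le d$ and all $t,\tau\in\mathbb R$,*
$$\ell(u_{t,\tau},h_{t,\tau})=\int_t^{t+\tau}S_k\big(u^r;h^r,(\partial_ku)^r\big)\,dr. \tag{B.5}$$
*Here $S_k$ is a continuous functional of three maps independent of $s_k$, bilinear and antisymmetric in its last two arguments.*

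Sliced functionals form a vector space. Every smooth $(d+1)$-form $\omega$ on $\mathbb R^N$ gives one, by Fubini's theorem:
$$\ell_\omega(u,h)=\int_{[0,1]^d}\omega(u)(h,\partial_1u,\dots,\partial_du)\,ds.$$

**Lemma B.4 (Slicing).** *The functional $\ell(u,h)=De(u)[s_0h]$ is sliced.*

*Proof.* For $w,h,g$ independent of $s_0$ and $s_k$, put
$$S_k(w;h,g)=D^2e(w)[s_0h,s_kg].$$
Apply (B.4) with $H=w+\tau s_kg$ and $V=s_0h$, and differentiate at $\tau=0$. By symmetry of $D^2e$, this gives $S_k(w;h,g)+S_k(w;g,h)=0$. Applying (B.4) with $H=w$ and $V=s_0s_kg$ gives
$$De(w)[s_0s_kg]=0. \tag{B.6}$$

Now let $u,h$ be arbitrary. The function $m(t,\tau)=\ell(u_{t,\tau},h_{t,\tau})$ is $C^1$. Put $P=u+s_0h$, and let $A^\varepsilon_{t,\tau}$ replace $s_0$ by $\varepsilon s_0$ and $s_k$ by $t+\tau s_k$. Then $P\circ A^\varepsilon_{t,\tau}=u_{t,\tau}+\varepsilon s_0h_{t,\tau}$, and
$$(A^\varepsilon_{t,\tau+\tau'})_*\partial I=(A^\varepsilon_{t,\tau})_*\partial I+(A^\varepsilon_{t+\tau,\tau'})_*\partial I.$$
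By (R2) and (B.2), $m(t,\tau+\tau')=m(t,\tau)+m(t+\tau,\tau')$. Hence $m(t,\tau)=\int_t^{t+\tau}\partial_\tau m(r,0)\,dr$. Finally,
$$\partial_\tau m(r,0)=D^2e(u^r)\big[s_0h^r,s_k(\partial_ku)^r\big]+De(u^r)\big[s_0s_k(\partial_kh)^r\big].$$
The last term vanishes by (B.6), which proves (B.5). □

### B.4 Dependence on the Current

**Lemma B.5 (Representation by a form).** *Let $\ell$ be sliced and $\rho\in C_c^\infty(\mathbb R^N)$. Define*
$$\ell^\rho(u,h)=\int\rho(y)\,\ell(u+y,h)\,dy.$$
*Then $\ell^\rho=\ell_\omega$ for some smooth $(d+1)$-form $\omega$.*

*Proof.* Averaging $S_k$ in the same way gives functionals $S_k^\rho$, which show that $\ell^\rho$ is sliced.

*Step 1: construction of $\omega$.* Fix $a_0,\dots,a_d\in\mathbb R^N$ and put
$$\Gamma(y;t_1,\dots,t_d)=\ell^\rho\Big(y+\sum_{i=1}^dt_is_ia_i,\ a_0\Big).$$
This is a convolution in $y$, so all its $y$-derivatives exist and are continuous in $(y,t)$.

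Freeze all $t_i$ except $t_k$, and call the resulting function $f(y,t)$. By (B.5),
$$f(y,t+t')=f(y,t)+f(y+ta_k,t'). \tag{B.7}$$
Integrating over $t'\in[0,1]$ gives
$$f(y,t)=\int_t^{t+1}f(y,r)\,dr-\int_0^1f(y+ta_k,r)\,dr.$$
Thus $f$ is differentiable in $t$. Using (B.7) again and $f(y,0)=0$, we find
$$f(y,t)=\int_0^tf^\sharp(y+ra_k)\,dr,\qquad f^\sharp(y)=f(y,1)-\int_0^1a_k\cdot\nabla_yf(y,r)\,dr.$$
The formula for $f^\sharp$ preserves smoothness in $y$, joint continuity of the $y$-derivatives, and the identities (B.7) in the remaining $t_i$. Repeating the argument for each index yields
$$\Gamma(y;t)=\int_0^{t_1}\!\cdots\!\int_0^{t_d}\omega\Big(y+\sum_ir_ia_i\Big)(a_0,\dots,a_d)\,dr, \tag{B.8}$$
where $\omega(y)(a_0,\dots,a_d)=\partial_{t_1}\cdots\partial_{t_d}\Gamma(y;0)$ is smooth in $y$. By (B.8), these derivatives may be taken in any order.

The function $\omega$ is linear in $a_0$. Moreover, (B.5) gives
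$$\partial_{t_k}\Gamma\big|_{t_k=0}=S_k^\rho\Big(y+\sum_{i\ne k}t_is_ia_i;\ a_0,a_k\Big).$$
So $\omega$ changes sign when $a_0$ and $a_k$ are exchanged. These transpositions generate all permutations, so $\omega$ is alternating and multilinear.

By (B.8), the sliced functional $\ell'=\ell^\rho-\ell_\omega$ vanishes when $u$ is affine and $h$ is constant. Denote its slice functionals by $S_k'$. For $0\le j\le d$, let $\mathcal A_j$ consist of the smooth maps
$$u=f(s_1,\dots,s_j)+\sum_{i>j}s_ia_i.$$
Each class is preserved by the substitutions $u\mapsto u_{t,\tau}$. The class $\mathcal A_0$ consists of the affine maps, and $\mathcal A_d$ contains all smooth maps.

*Step 2: from constant $h$ to arbitrary $h$.* Suppose $\ell'(u,h)=0$ for all $u\in\mathcal A_j$ and all polynomial maps $h$ of degree at most $n$. For such $u,h$, the left side of (B.5) for $\ell'$ vanishes for all $t,\tau$. Its continuous integrand is therefore zero. Replacing $h$ by $s_kh$ multiplies that integrand by $r$, so $\ell'(u,s_kh)=0$.

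Polynomials are dense in $C^\infty(\mathbb R^d,\mathbb R^N)$. By induction on $n$, vanishing on $\mathcal A_j$ for constant $h$ thus implies vanishing on $\mathcal A_j$ for all $h$.

*Step 3: from $\mathcal A_{j-1}$ to $\mathcal A_j$.* Suppose $\ell'$ vanishes on $\mathcal A_{j-1}$ for all $h$. Let $u\in\mathcal A_j$ and $a\in\mathbb R^N$, and take slices with $k=j$. For each $r$, the map $\tilde u=u^r+s_ja$ lies in $\mathcal A_{j-1}$.

Apply (B.5) to $\tilde u$ and $\tilde h=(\partial_ju)^r$. The left side vanishes for all $t,\tau$. Evaluating the integrand at $0$ gives
$$S_j'\big(u^r;(\partial_ju)^r,a\big)=0.$$
By antisymmetry and (B.5), $\ell'(u,a)=0$. Step 2 extends this to all $h$. Induction on $j$ gives $\ell'=0$. □

**Lemma B.6 (Equal currents give equal values).** *If $F,F'\in D_N(U)$ and $[F]=[F']$, then $\Theta(F)=\Theta(F')$.*

*Proof.* Let $\mathbf H,\mathbf H'$ represent $F,F'$ as in Lemma B.3. Let $\mathbf Z=(Z_j)$ consist of the cubes of $\mathbf H'$ and the cubes $H\circ\pi_1$ for $H$ in $\mathbf H$. Then
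$$\sum_jZ_{j*}\partial I=[F']-[F]=0. \tag{B.9}$$
Put $f(t)=E(\mathbf H,t\mathbf Z)$. Zero cubes are degenerate, so $f(0)=\Theta(F)$. By (B.3), $f(1)=\Theta(F')$. It remains to show that $f'(t)=0$.

Choose box maps $\iota_i:\mathbb R^d\to\mathbb R^{d+1}$ parametrizing the oriented faces of $I$, so that $\sum_i\iota_{i*}[0,1]^d=\partial I$. Put $z_{ji}=Z_j\circ\iota_i$. In $\mathbb R\times\mathbb R^{d+1}$,
$$\{t+\varepsilon\}\times\partial I=\{t\}\times\partial I+\sum_i\partial\big([t,t+\varepsilon]\times\iota_{i*}[0,1]^d\big).$$
Apply (R2) to $P_j(r,y)=rZ_j(y)$ for each $j$ in turn. This gives
$$f(t+\varepsilon)=E\big(\mathbf H,\ t\mathbf Z,\ (tz_{ji}+\varepsilon s_0z_{ji})_{j,i}\big).$$
Let $\ell$ be the functional of Lemma B.4 for the fixed list $\mathbf L=(\mathbf H,t\mathbf Z)$. By (B.2),
$$f'(t)=\sum_{j,i}\ell(tz_{ji},z_{ji}).$$

For a smooth $(d+1)$-form $\omega$, define the $d$-form
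$$\xi(y)(v_1,\dots,v_d)=\omega(ty)(y,tv_1,\dots,tv_d).$$
By (B.9),
$$\sum_{j,i}\ell_\omega(tz_{ji},z_{ji})=\sum_j\int_{\partial I}Z_j^*\xi=0.$$
Lemma B.5 shows that the same sum vanishes for every $\ell^\rho$. Let $\rho$ run through an approximate identity. Continuity of $\ell$ gives $f'(t)=0$. □

### B.5 The Main Theorem

*Proof of Theorem 1.* We use the notation of Sec. A.3. For $x\in\Omega$, choose $g\in\mathfrak G(\Omega)$ with $g(x_0)=x$. Then
$$(\mathcal TF)(x)=\mathcal T(F\circ g)(x_0),\qquad(F\circ g)(x_0)=F(x),\qquad[F\circ g]=[F].$$
It therefore suffices to prove each claim for $\Phi$.

*(i)* Suppose $F(x_0)=F'(x_0)=v$ and $[F]=[F']$. Lemmas A.4 and B.6 give
$$\Phi(F)=\Theta_v(\hat F)=\Theta_v(\hat F')=\Phi(F').$$
This proves (2). The converse follows from invariance of the current.

*(ii)* Suppose $F(x_0)=F'(x_0)$. By (A.2), $F'\circ c-F\circ c\in D_N(\Omega\setminus\{x_0\})$. On the affine space $F\circ c+D_N(\Omega\setminus\{x_0\})$, the functional $\Phi$ is invariant, hence constant by Lemma A.2. Thus $\Phi(F)=\Phi(F')$.

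*(iii)* By Lemma A.4, it suffices to show that each $\Theta_v$ is constant. Since $0$-stability implies $\alpha$-stability for every $\alpha$, we may assume $0<\alpha<d/(d+1)$.

Let $Q=(0,1)^d$, and let $q$ be a large integer. Divide $Q$ into $\lceil q^{(d+1)/d}\rceil^d$ equal cubes and shrink each by one half about its center. Among these, select $q^{d+1}$ closed cubes $Q_a$, indexed by $a\in\{0,\dots,q-1\}^{d+1}$. They are disjoint and have a common side length $r\ge\frac14q^{-(d+1)/d}$.

Let $\Lambda_a:Q_a\to\overline Q$ be the homothety of positive ratio. Choose cutoffs $\chi_a:Q\to[0,1]$ with disjoint compact supports and $\chi_a=1$ near $Q_a$. Let $p_a$ be a staircase from $0$ to $a/q$. For $\gamma\in D_{d+1}(Q)$, define
$$\mathcal R\gamma=\sum_a\big(p_a\circ\chi_a+q^{-1}\gamma\circ\Lambda_a\big),$$
where $\gamma\circ\Lambda_a$ is extended by zero.

On $Q_a$, this map equals $(a+\gamma\circ\Lambda_a)/q$. Elsewhere it locally moves at most one coordinate. So $\mathcal R$ preserves cubical maps, and $[\mathcal R\gamma]$ is the sum of the pushforwards of $[\gamma]$ under $y\mapsto(a+y)/q$. The images of $I$ under these maps tile $I$. Hence $\mathcal R$ preserves each of the conditions $[\gamma]=\partial I$ and $[\gamma]=0$.

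Write $|\cdot|_\alpha$ for the Hölder seminorm, which is equivalent to the $C^\alpha$ norm on $D_{d+1}(Q)$. The seminorm of a sum of functions with disjoint supports is at most twice the largest of their seminorms. Therefore
$$|\mathcal R\gamma-\mathcal R\gamma'|_\alpha\le2q^{-1}r^{-\alpha}|\gamma-\gamma'|_\alpha\le8\,q^{-1+\alpha(d+1)/d}\,|\gamma-\gamma'|_\alpha.$$
For large $q$, the map $\mathcal R$ is a contraction. Take a cubical $\gamma\in D_{d+1}(Q)$ with $[\gamma]=\partial I$. The sequences $\mathcal R^n\gamma$ and $\mathcal R^n0$ then converge in $C^\alpha$ to the same limit.

Let $G\in D_N(U)$, and write $\Theta_v(G)=E(H_1,\dots,H_l)$ by Lemma B.3. In each ball $B_j$ of (B.1), fix a translated and scaled copy of $\overline Q$, with $\beta_j=1$ near it. Transplant $\mathcal R^n\gamma$ and $\mathcal R^n0$ to this copy, obtaining $\gamma_{j,n}$ and $\gamma'_{j,n}$. Put
$$G_n=\sum_j\beta_j\cdot(H_j\circ\gamma_{j,n}),\qquad G_n'=\sum_j\beta_j\cdot(H_j\circ\gamma'_{j,n}).$$
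By (R1) and (R3), $\Theta_v(G_n)=\Theta_v(G)$ and $\Theta_v(G_n')=\Theta_v(0)$ for every $n$.

These fields have supports in one compact set. Postcomposition with the smooth maps $H_j$ is continuous in $C^\alpha$, so $G_n$ and $G_n'$ have the same $C^\alpha$ limit. By $\alpha$-stability, $\Theta_v(G)=\Theta_v(0)$. Hence $\Phi(F)=\Phi(\beta F(x_0))$ depends only on $F(x_0)$, and $\mathcal T$ is pointwise. □
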